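# Determinants and Inverses of Banded Toeplitz Matrices over $\mathbb F_p$: Least Periods, and Almost Linear Time after Precomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wang showed that determinants and inverses of Toeplitz matrices of bandwidth $k$ over $\mathbb F_p$ are periodic, and used this to compute a determinant of any order in $O(k^4)$ operations. We sharpen both the periods and the cost, for every band that is not triangular. The invertibility sequence and the inverses have least period $e$, the first exponent for which $x^e$ is constant modulo the feedback polynomial. The determinants have least period $e$ times the multiplicative order of the determinant of order $e$. For fixed $p$ and any $\varepsilon>0$, the determinant of order $n$ and any entry of the inverse can be computed deterministically in $O((k+\log n)^{1+\varepsilon})$ bit operations from a precomputed table. The table depends only on the band, has size quasi-linear in $k$, and is built once in expected time $k^{O(\log k)}$. Without a table, three $e\times e$ blocks that describe the whole inverse can be found from $n \bmod e$ in $O(e^2)$ field operations.

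**Keywords:** banded Toeplitz matrix, determinant, inverse, finite field, least period, exponentiation

## 1. Introduction and preliminaries

The matrices in Eq. (1) describe linear difference equations with zero boundary values. Over a finite field, they are also the transition matrices of linear cellular automata with null boundary.

$$
M_n=(c_{j-i})_{0\le i,j<n}=
\begin{bmatrix}
c_0&\cdots&c_R&&0\\
\vdots&\ddots&&\ddots&\\
c_{-L}&&\ddots&&c_R\\
&\ddots&&\ddots&\vdots\\
0&&c_{-L}&\cdots&c_0
\end{bmatrix}. \tag{1}
$$

Throughout, $L,R\ge1$, $c_{-L}c_R\ne0$, and $c_t=0$ outside $[-L,R]$. This excludes only triangular bands, whose determinants are $c_0^n$. Put $d=L+R$, $k=d+1$ and $D_n=\det M_n$, with $D_0=1$. The feedback polynomial is
$$f(x)=c_Rx^d+\cdots+c_{-L+1}x+c_{-L}.$$
Over a finite field, $P(f)$ denotes the order of $x$ modulo $f$.

Formulas for $D_n$ and $M_n^{-1}$ whose size does not grow with $n$ go back to Baxter and Schmidt [1] and Trench [17]. Bini and Pan [2] and Cinkir [7] compute $D_n$ in $O(k^2\log n+k^3)$ field operations, and [2] lowers the first term to $k\log k\log n$ when the FFT is available. Combining these formulas with standard fast algorithms [3, 10, 11] gives $\tilde O(k\log n)$, as we recall in Section 2. Over $\mathbb F_p$, however, a period can be as long as $p^{k-1}-1$. This cost therefore remains quadratic in $k$ even after $n$ is reduced modulo the period. The obstacle is computing $x^n\bmod f$, for which generic precomputation with polynomial storage saves only a logarithmic factor [4].

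Periodicity was studied through cellular automata by Yang, Wang and Xiang [19] and by Du, Wang, Wang and Gao [9]. Over $\mathbb F_2$, they show that an automaton deciding invertibility has a cycle of length $P(f)$. The closest work is that of Wang and Wang [18], who obtain the period $\operatorname{lcm}(p-1,P(f))$ for $D_n$ and describe $M_n^{-1}$ by three blocks of order $P(f)$. For fixed $p$, once $P(f)$ is known and $n$ is reduced, their costs are $O(k^4)$ for the determinant and $O(k^5)+3kP(f)^2$ for the inverse. Their period for $D_n$ is in general not the least one.

In this paper we first find the least periods, over any finite field $\mathbb F_q$. Let $e$ be the least positive integer such that $x^e$ is constant modulo $f$. Then invertibility and the inverses have least period $e$, and $D_n$ has least period $e\cdot\operatorname{ord}(D_e)$ (Theorems 5 and 7). For given $L$ and $R$, the largest possible value of the latter is exactly $(q^{k-1}-1)/\gcd(L,R,q-1)$ (Theorem 6). The block description of the inverse costs $O(e^2)$ field operations, which is proportional to its size (Corollary 2).

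We then remove the quadratic obstacle over $\mathbb F_p$. After a precomputation on the band, $D_n$ and any entry of $M_n^{-1}$ can be computed in
$$O\big(k^{1+\varepsilon}(\log p)^{2+\varepsilon}+(\log n)^{1+\varepsilon}\big)$$
bit operations (Corollary 3). For fixed $p$ this is almost linear in the input length. The precomputation stores $\tilde O(k\log p)$ bits and takes expected time $(pk)^{O(\log k)}$, which is quasi-polynomial for fixed $p$.

Section 2 reduces determinants and inverses to powers of $x$ modulo $f$. Section 3 proves the results on least periods and gives the fast algorithm. Section 4 concludes. Logarithms are to base 2, $\tilde O(T)$ means $T(\log T)^{O(1)}$, and bit operations are counted on a random access machine. Implied constants may depend on an arbitrary fixed $\varepsilon>0$.

## 2. Reduction of the banded Toeplitz structure to powers of $x$

This section holds over any field $K$. Its three theorems are forms of classical identities [1, 16, 17], which we prove in the notation needed later.

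### 2.1. Determinant

Let $A=K[x]/(f)$, in which $x$ is a unit. We represent elements of $A$ by polynomials of degree less than $d$. For $0\le m\le d$, let $V_m$ be the subspace of those of degree less than $m$. Let $\tau(u)$ be the coefficient of $x^{d-1}$ in $u$, divided by $c_R$. Then
$$\tau(uV_m)=0\iff u\in V_{d-m}. \tag{2}$$
Indeed, if $u\in V_{d-m}$, all the products have degree at most $d-2$. If $u$ has degree $\delta\ge d-m$, then $x^{d-1-\delta}\in V_m$ and $\tau(ux^{d-1-\delta})\ne0$.

For $m\in\mathbb Z$ put $s_m=\tau(x^{m+d-1})$. This is the shift register sequence with
$$s_{1-d}=\cdots=s_{-1}=0,\qquad s_0=c_R^{-1},\qquad \sum_{l=0}^dc_{R-l}s_{m-l}=0. \tag{3}$$
Let $J$ be the $R\times R$ reversal matrix, and define
$$W_n=(s_{n+a-b})_{0\le a,b<R},\qquad H_n=JW_n,\qquad v_m=(s_m,s_{m-1},\dots,s_{m-R+1})^{\mathsf T}.$$
The matrix $H_n$ is Hankel, hence symmetric. By (3), the vectors $v_0,\dots,v_{R-1}$ form a triangular basis of $K^R$.

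**Theorem 1.** *For $n\ge0$, the matrices $M_n$ and $W_n$ have the same nullity, and*
$$D_n=(-1)^{nR}c_R^{\,n+R}\det W_n. \tag{4}$$

*Proof.* The matrix $U=(c_{R+j-i})_{0\le i,j<n+R}$ is lower triangular with diagonal $c_R$. By (3), its inverse is $(g_{i-j})$, where $g_m=s_m$ for $m\ge0$ and $g_m=0$ for $m<0$. Note that $g_m=s_m$ for all $m>-d$. Therefore
$$U=\begin{bmatrix}*&*\\M_n&F\end{bmatrix},\qquad U^{-1}=\begin{bmatrix}B&G\\W_n&C\end{bmatrix}. \tag{5}$$
Here row $i$ of $B$ is $v_i^{\mathsf T}$, column $j$ of $C$ is $Jv_{n-1-j}$, and $G_{ij}=g_{i-j-R}$. From $UU^{-1}=I$ we get
$$U\begin{bmatrix}I_n&B\\0&W_n\end{bmatrix}=\begin{bmatrix}*&I_R\\M_n&0\end{bmatrix}.$$
Comparing ranks and determinants proves the theorem. ∎

### 2.2. Inverse

Suppose $M_n$ is invertible and write $M_n^{-1}=(y_{i,j})_{0\le i,j<n}$. Let $[i>j]$ be $1$ if $i>j$ and $0$ otherwise.

**Theorem 2.** *The entries of $M_n^{-1}$ are*
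$$y_{i,j}=[i>j]\,s_{i-j-R}-v_i^{\mathsf T}H_n^{-1}v_{n-1-j}. \tag{6}$$
*The first term vanishes whenever $i-j<R$.*

*Proof.* Eq. (5) gives $M_nB+FW_n=0$ and $M_nG+FC=I$. Hence $M_n^{-1}=G-BW_n^{-1}C$. Now use $W_n^{-1}J=H_n^{-1}$ and $g_{i-j-R}=[i>j]s_{i-j-R}$. ∎

**Theorem 3.** *Put $z_m=v_m^{\mathsf T}H_n^{-1}\sum_{0\le l<\min(n,R)}c_{l+1}v_l$. For $1\le i<n$ and $0\le j<n-1$,*
$$y_{i,j+1}=y_{i-1,j}+y_{i,0}\,z_{n-1-j}-z_i\,y_{n-1,j}. \tag{7}$$

*Proof.* Let $S$ be the lower shift matrix and $\mathbf e_i$ the unit vectors. Define $\rho,\rho'\in K^n$ by $\rho_j=c_{j+1}$ and $\rho'_i=c_{n-i}$. Comparing entries gives
$$M_nS-SM_n=\mathbf e_0\rho^{\mathsf T}-\rho'\mathbf e_{n-1}^{\mathsf T}.$$
Multiply on both sides by $M_n^{-1}$ and take the $(i,j)$ entry:
$$y_{i-1,j}-y_{i,j+1}=y_{i,0}(\rho^{\mathsf T}M_n^{-1})_j-(M_n^{-1}\rho')_i\,y_{n-1,j}.$$
The two products involve only the first $R$ rows and the last $R$ columns of $M_n^{-1}$, where the first term of (6) vanishes. Thus $(\rho^{\mathsf T}M_n^{-1})_j=-z_{n-1-j}$ and $(M_n^{-1}\rho')_i=-z_i$. ∎

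A *window of size $w$* is a submatrix on $w$ consecutive rows and $w$ consecutive columns.

**Corollary 1.** *Given $x^n\bmod f$, the determinant $D_n$ can be computed in $\tilde O(k)$ field operations. If $D_n\ne0$, any window of size $w$ in $M_n^{-1}$ can be computed from $O(1)$ residues $x^m\bmod f$, with $0\le m\le n$, in $\tilde O(k)+O(w^2)$ field operations. Both algorithms are deterministic.*

*Proof.* There are three steps.

1. If $x^m=\sum_{a<d}u_ax^a$ in $A$, then $s_{m+l}=\sum_au_as_{a+l}$. The terms $s_0,s_1,\dots$ are the coefficients of the power series $1/(c_R+c_{R-1}x+\cdots+c_{-L}x^d)$. So one series inversion and one polynomial product give $s_{m+l}$ for all $-d<l<d+w$, in $\tilde O(k+w)$ operations.

2. Put $\Phi=\sum_{l=0}^{2R-2}s_{n-R+1+l}x^l$. If $\deg\Phi<R-1$, then $W_n$ is strictly triangular and $D_n=0$. Otherwise $\det W_n$ is the scalar subresultant of index $R-1$ of $x^{2R-1}$ and $\Phi$. Indeed, the matrix defining that subresultant is block triangular, with diagonal blocks an identity matrix and $W_n^{\mathsf T}$. The fast Euclidean algorithm computes all scalar subresultants of polynomials of degree $O(k)$ in $\tilde O(k)$ operations [11, Chapter 11]. Apply (4).

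3. A nonsingular Hankel system of order $R$ can be solved in $\tilde O(R)$ operations [3]. For a fixed vector $\xi$, one polynomial product gives $\xi^{\mathsf T}v_m$ for $w$ consecutive $m$. By (6) and step 1, we therefore obtain $w$ consecutive entries of a row, of a column, or of $(z_m)$ from $O(1)$ residues in $\tilde O(k+w)$ operations. Do this for the first row and column of the window, and for the four sequences in the products in (7). Then (7) gives each remaining entry in $O(1)$ operations. ∎

With repeated squaring, the determinant and each entry of the inverse cost $\tilde O(k\log n)$ field operations.

## 3. Least periods and fast computation over finite fields

### 3.1. Least periods of the determinant and the inverse

In this subsection $K=\mathbb F_q$, and $\operatorname{ord}$ denotes the order in $\mathbb F_q^*$.

**Definition 1.** The *restricted period* of $f$ is the least $e\ge1$ such that $x^e\in\mathbb F_q$ in $A$. The *multiplier* is $\lambda=x^e$. We put $\mu=(-1)^{eR}c_R^e\lambda^R$.

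Thus $x^t\in\mathbb F_q$ if and only if $e\mid t$. Also $e\ge d$ and $P(f)=e\cdot\operatorname{ord}(\lambda)$. We use (4) to define $D_n$ for negative $n$. For all integers $m$ and $n$,
$$s_{m+e}=\lambda s_m,\qquad v_{m+e}=\lambda v_m,\qquad W_{n+e}=\lambda W_n,\qquad D_{n+e}=\mu D_n. \tag{8}$$
In particular $\mu=D_e$.

To rule out shorter periods, we show that $e$ can be read from the zeros of $D_n$. The argument uses the cross multiplication that underlies the block structure of Padé tables; compare the square windows of zeros in number walls [15].

**Theorem 4.** *For $t\in\mathbb Z$, we have $D_{t-1}=D_{t-2}=\cdots=D_{t-d+1}=0$ if and only if $e\mid t$.*

*Proof.* Let $1\le j\le d-1$. By (3), row $a$ of $W_{-j}$ is zero when $j-L\le a\le j-1$, and this interval meets $[0,R-1]$. Hence $D_{-j}=0$. With (8), this proves sufficiency.

Conversely, suppose $D_m=0$ for $t-d+1\le m\le t-1$. For each such $m$, regard a nonzero left null vector of $W_m$ as the coefficient vector of a polynomial $a_m\in V_R$. Then
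$$\tau(x^{R-1-b}\,x^{m+L}a_m)=0\qquad(0\le b<R).$$
By (2), the residue $b_m=x^{m+L}a_m\bmod f$ lies in $V_L$. It is nonzero because $x$ is a unit.

For consecutive indices, $b_{m+1}a_m\equiv xb_ma_{m+1}\pmod f$. Both sides have degree at most $d-1$, so they are equal as polynomials. In $\mathbb F_q(x)$ we obtain
$$b_{m+1}/a_{m+1}=x\,b_m/a_m.$$

Consider the order of $b_m/a_m$ at $0$, and its degree $\deg b_m-\deg a_m$. Both lie in $[1-R,L-1]$, an interval of length $d-2$. Both increase by one at each of the $d-2$ steps. Hence both equal $L-1$ at $m=t-1$.

It follows that $a_{t-1}$ is constant and that $b_{t-1}$ is a constant multiple of $x^{L-1}$. The relation $x^{t-1+L}a_{t-1}=b_{t-1}$ in $A$ now gives $x^t\in\mathbb F_q$. ∎

**Theorem 5.** *The sequence recording whether $M_n$ is invertible has least period $e$, and so does the sequence of nullities. The sequence $(D_n)$ has least period $e\cdot\operatorname{ord}(\mu)$.*

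*Proof.* By Theorem 1 and (8), each sequence extends to a sequence on $\mathbb Z$ with the stated period. Any period $t$ of the original sequence is then a period of its extension.

In all three cases, translation by $t$ preserves the set $\{n\in\mathbb Z:D_n=0\}$. This set contains $-1,\dots,1-d$, so Theorem 4 gives $e\mid t$. For the determinants we must also have $\mu^{t/e}=D_t=D_0=1$. ∎

**Theorem 6.** *Fix $q,L,R$ and put $g=\gcd(L,R,q-1)$. The maximum, over all bands, of the least period of $(D_n)$ is $(q^d-1)/g$.*

*Proof.* By Theorem 5, $t$ is a period exactly when
$$x^t\in\mathbb F_q\quad\text{and}\quad\big((-1)^Rc_Rx^R\big)^t=1\text{ in }A. \tag{9}$$
In particular, the exponent of the group $A^*$ is a period. This proves the upper bound if $g=1$. Suppose $g>1$, so that $d\ge4$. There are three cases.

* *$f$ is irreducible.* Take $t=(q^d-1)/g$. Then $x^t$ is a $g$-th root of unity in the field $A$, so $x^t\in\mathbb F_q$ and $x^{Rt}=1$. Since $(q^d-1)/(q-1)\equiv d\equiv0\pmod g$, we also have $(q-1)\mid t$. Thus (9) holds.

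* *$f$ is a product of two coprime nonconstant factors.* Then $A^*$ is a product of two groups whose orders are divisible by $q-1$. Its exponent is at most $|A^*|/(q-1)\le(q^d-1)/g$.

* *$f=c_Rh^a$, with $h$ irreducible of degree $m$ and $a\ge2$.* Put $b=d-m-1$. If $m\ge2$, then $b\ge a-1$. If $m=1$, then $b=a-2$ and $a\ge4$. In both cases $q^b\ge a$. Every unit $u$ has $u^{q^m-1}\equiv1\pmod h$, so the exponent divides $(q^m-1)q^b<q^{d-1}\le(q^d-1)/g$.

To attain the bound, let $f$ be a scalar multiple of a primitive polynomial. Then $e=(q^d-1)/(q-1)\equiv d\pmod{q-1}$, and $\lambda$ generates $\mathbb F_q^*$. Choosing the scalar so that $(-1)^Rc_R=\lambda^j$ gives $\mu=\lambda^{jd+R}$.

Since $\gcd(d/g,R/g,(q-1)/g)=1$, the Chinese remainder theorem gives a $j$ for which $(jd+R)/g$ is coprime to $(q-1)/g$. Then $\operatorname{ord}(\mu)=(q-1)/g$, as required. ∎

The inverses repeat both as $n$ grows and along their diagonals. The least period is $e$ in both senses.

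**Theorem 7.** *Let $M_n$ be invertible and let $t\ge1$.*

1. *There are $e\times e$ matrices $B^0,B^+,B^-$, depending only on the band and on $n\bmod e$, with the following property. Cut $M_n^{-1}$ into blocks of order $e$, starting from the top left. Then block $(u,u')$ is $B^0$ if $u=u'$, is $\lambda^{u-u'}B^+$ if $u<u'$, and is $\lambda^{u-u'}B^-$ if $u>u'$. Blocks at the border are truncated.*
2. *If $n\ge d$, then $e\mid t$ if and only if $M_{n+t}$ is invertible and $M_n^{-1}$ is the leading $n\times n$ submatrix of $M_{n+t}^{-1}$.*
3. *If $n\ge t+d$, then $e\mid t$ if and only if $y_{i+t,j+t}=y_{i,j}$ for all $0\le i,j<n-t$.*

*Proof.* Write $i=ue+a$ and $j=u'e+b$ with $0\le a,b<e$. Eqs. (6) and (8) give
$$y_{i,j}=\lambda^{u-u'}\big([i>j]\,s_{a-b-R}-v_a^{\mathsf T}H_n^{-1}v_{n-1-b}\big).$$
The indicator is $[a>b]$, $0$ or $1$ according as $u=u'$, $u<u'$ or $u>u'$. The right side is unchanged when $n$ increases by $e$. This proves part 1 and the forward implications in parts 2 and 3.

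For the converses, we claim that $e\mid t$ whenever some matrix $\Gamma$ satisfies $v_{m+t}=\Gamma v_m$ for $d$ consecutive $m$. Row $a$ of this relation reads
$$\tau\Big(x^{m+d-1}\big(x^{t-a}-\textstyle\sum_{b<R}\Gamma_{ab}x^{-b}\big)\Big)=0.$$
Any $d$ consecutive powers of $x$ span $A$, so the inner bracket is zero by (2). Multiplying by $x^{R-1}$ gives $x^tV_R\subseteq V_R$. In particular, $x^t\bmod f$ has some degree $\delta<R$. If $\delta\ge1$, its product with $x^{R-\delta}\in V_R$ has degree exactly $R<d$ and lies outside $V_R$. Hence $\delta=0$, which proves the claim.

In part 2, compare the first $R$ rows of the two inverses using (6). Since $v_0,\dots,v_{R-1}$ form a basis,
$$H_{n+t}^{-1}v_{m+t}=H_n^{-1}v_m\qquad(0\le m<n),$$
and the claim applies.

In part 3, Eq. (6) gives
$$v_{i+t}^{\mathsf T}H_n^{-1}v_m=v_i^{\mathsf T}H_n^{-1}v_{m+t}\qquad(0\le i,m<n-t).$$
The vectors $H_n^{-1}v_m$ with $0\le m<R$ form a basis. So $v_{i+t}$ is a fixed linear function of $v_i$ for $0\le i<d$, and the claim applies again. ∎

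**Corollary 2.** *If $M_n$ is invertible, then $e$, $\lambda$ and the three blocks of Theorem 7 can be computed with $O(e^2)$ field operations and one reduction of $n$ modulo $e$.*

*Proof.* Compute $x,x^2,\dots$ modulo $f$ until a constant appears. This gives $e$, $\lambda$ and, up to known scalars, every power of $x$, in $O(de)$ operations. Replace $n$ by $2e+(n\bmod e)$. Apply Corollary 1 to the leading window of size $2e$, which contains $B^0$, $\lambda^{-1}B^+$ and $\lambda B^-$. Since $d\le e$, the total is $O(e^2)$. ∎

### 3.2. Almost linear time over $\mathbb F_p$ after precomputation

By Corollary 1, it remains to compute $x^n\bmod f$ quickly. We write $x$, once and for all, as a product of powers of a few elements whose Frobenius conjugates all have bounded degree on one curve. An arbitrary power of $x$ then reduces to a few long products of factors of bounded degree. A product tree evaluates each of these in quasi-linear time.

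The curve comes from the elliptic model of finite fields of Couveignes and Lercier [8], also used in [14]. Expanding an exponent so that a power becomes a product of conjugates of low degree is familiar for Kummer extensions; see Cheng [5]. The use of character sums to find generators of the form $\theta-b$ follows Chung [6]. We need four published results.

**Proposition 1** ([14, Proposition 2.3]). *If $Q$ is a prime power and $1\le m\le\sqrt2\,Q^{1/4}$, some elliptic curve over $\mathbb F_Q$ has a rational point of order $m$.*

**Proposition 2** (Katz [12]). *If $\mathbb F_Q(\theta)=\mathbb F_{Q^m}$ and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{Q^m}$, then $\big|\sum_{b\in\mathbb F_Q}\chi(\theta-b)\big|\le(m-1)\sqrt Q$.*

**Proposition 3** (Kleinjung and Wesolowski [14, Theorem 1.1]). *Discrete logarithms in $\mathbb F_{p^a}^*$ can be computed in expected time $(pa)^{2\log a+O(1)}$.*

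**Proposition 4** (Kedlaya and Umans [13]). *Given $g_1,g_2,h\in\mathbb F_Q[x]$ of degree at most $m$, with $h$ monic, the composition $g_1(g_2)\bmod h$ can be computed deterministically in $O((m\log Q)^{1+\varepsilon})$ bit operations.*

**Theorem 8.** *Let $h\in\mathbb F_p[x]$ be monic and irreducible of degree $m\ge3$. A Las Vegas algorithm builds a table of $\tilde O(m\log p)$ bits in expected time $(pm)^{O(\log m)}$. From this table, $x^n\bmod h$ can be computed deterministically for any $0\le n<p^m$ in $O(m^{1+\varepsilon}(\log p)^{2+\varepsilon})$ bit operations.*

*Proof.* Steps 1–4 build the table, and step 5 uses it.

**Step 1: the field.** Let $r$ be the least prime with $r\nmid m$ and $2^r\ge m^4$. By Chebyshev's estimates, the product of the primes in $[4\log m,C\log m]$ exceeds $m$ for a large constant $C$. Hence $r=O(\log m)$.

Put $Q=p^r$ and $N=Q^m-1$. Since $\gcd(r,m)=1$, the polynomial $h$ stays irreducible over $\mathbb F_Q$. Let $\mathbb K=\mathbb F_Q[x]/(h)$, and let $\alpha\in\mathbb K^*$ be the class of $x$.

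**Step 2: the curve.** By Proposition 1, there is an elliptic curve
$$E:\ Y^2+a_1XY+a_3Y=X^3+a_2X^2+a_4X+a_6$$
over $\mathbb F_Q$ with a rational point $T$ of order $m$. Exhaustive search finds one in time $Q^{O(1)}$.

Let $\phi$ be the $Q$-power Frobenius map. The isogeny $\phi-1$ is nonzero, hence surjective. So some point $Z=(\theta,\eta)$ satisfies $\phi(Z)=Z+T$. Then $\phi^i(Z)=Z+iT$, and in particular $Z\in E(\mathbb K)$.

We claim that $\mathbb F_Q(\theta)=\mathbb K$. Otherwise $\theta^{Q^i}=\theta$ for some $0<i<m$, so $Z+iT=\pm Z$. Since $iT\ne O$, this forces $2Z=-iT$. Applying $\phi-1$ gives $2T=O$, contrary to $m\ge3$.

For $0<i<m$ write $iT=(X_i,Y_i)$. For $b\in\mathbb F_Q$ define
$$
\begin{aligned}
\mathcal N_{i,b}&=(Y-Y_i)^2+a_1(Y-Y_i)(X-X_i)-(X+X_i+a_2+b)(X-X_i)^2,\\
\mathcal D_i&=(X-X_i)^2.
\end{aligned}
$$
Put also $\mathcal N_{0,b}=X-b$ and $\mathcal D_0=1$. These functions lie in the coordinate ring $\mathcal O=\mathbb F_Q[X]\oplus\mathbb F_Q[X]Y$ and have pole order at most $6$ at infinity. Since $\theta\notin\mathbb F_Q$, we have $\mathcal D_i(Z)\ne0$. The addition law applied to $Z+iT$ gives
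$$(\theta-b)^{Q^i}=\theta^{Q^i}-b=\frac{\mathcal N_{i,b}(Z)}{\mathcal D_i(Z)}\qquad(0\le i<m). \tag{10}$$

To find $Z$, note that $X^Q\mathcal D_1-\mathcal N_{1,0}$ vanishes at $Z$ and has pole order $2Q+4$. Its norm to $\mathbb F_Q[X]$ is therefore a polynomial of degree $2Q+4$ with root $\theta$. Find its roots in $\mathbb K$, lift them to $E(\mathbb K)$ where possible, and keep any point with $\phi(Z)=Z+T$.

Linear algebra then gives the minimal polynomial $\Theta$ of $\theta$ over $\mathbb F_Q$ and expresses $\eta$ as a polynomial in $\theta$. This step takes expected time $Q^{O(1)}=p^{O(\log m)}$.

**Step 3: a small generating set.** Let $\ell$ be a prime dividing $N$, and let $\chi$ be a character of $\mathbb K^*$ of order $\ell$. Since $Q\ge m^4\ge4m^2$, the bound in Proposition 2 is at most $Q/2$. The number of $b\in\mathbb F_Q$ for which $\theta-b$ is an $\ell$-th power is therefore
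$$\frac1\ell\sum_{i=0}^{\ell-1}\sum_b\chi^i(\theta-b)\le\frac Q\ell+\Big(1-\frac1\ell\Big)\frac Q2\le\frac{3Q}4.$$

There are at most $\log N$ such primes $\ell$. Let $\nu$ be the least integer with $(3/4)^\nu\log N\le1/2$, so that $\nu=O(\log(m\log Q))$. Every proper subgroup of the cyclic group $\mathbb K^*$ consists of $\ell$-th powers for some prime $\ell\mid N$. Hence, for independent uniform $b_1,\dots,b_\nu\in\mathbb F_Q$, the elements $\theta-b_j$ generate $\mathbb K^*$ with probability at least $1/2$. In that case there are integers $0\le\kappa_j<N$ with
$$\alpha=\prod_{j=1}^\nu(\theta-b_j)^{\kappa_j}. \tag{11}$$

**Step 4: the exponents.** Choose the $b_j$ at random, together with a uniform $\gamma\in\mathbb K^*$. Run the algorithm of Proposition 3 to find the logarithms of $\alpha$ and all $\theta-b_j$ to base $\gamma$. Abort after twice the bound on the total expected time that holds when $\gamma$ is a generator. Solve
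$$\sum_j\kappa_j\log_\gamma(\theta-b_j)\equiv\log_\gamma\alpha\pmod N$$
by the extended Euclidean algorithm, and check (11) directly. If anything fails, start this step again.

The element $\gamma$ is a generator with probability $\varphi(N)/N\ge1/(1+\log N)$. By step 3 and Markov's inequality, each trial succeeds with probability at least $1/(4+4\log N)$. The expected time is thus $(pmr)^{O(\log(mr))}=(pm)^{O(\log m)}$. Because (11) is checked, the output is always correct.

The table stores the following data, which take $O(\nu m\log Q)=\tilde O(m\log p)$ bits:

* a defining polynomial of $\mathbb F_Q$, the curve $E$ and the points $iT$;
* $\Theta$, the expression of $\eta$ in $\theta$, and the expression of $\theta$ in $\alpha$;
* the pairs $(b_j,\kappa_j)$.

**Step 5: computing a power.** Given $n$, expand
$$n\kappa_j\bmod N=\sum_{i<m}n_{ij}Q^i,\qquad 0\le n_{ij}<Q.$$
Fast integer arithmetic and radix conversion [11] do this for all $j$ in $\tilde O(m\log p)$ bit operations.

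For $0\le t<\lceil\log Q\rceil$, let $S_t$ be the set of pairs $(i,j)$ such that bit $t$ of $n_{ij}$ is $1$. Eqs. (10) and (11) give
$$\alpha^n=\prod_t\Pi_t^{\,2^t},\qquad
\Pi_t=\frac{\big(\prod_{(i,j)\in S_t}\mathcal N_{i,b_j}\big)(Z)}{\big(\prod_{(i,j)\in S_t}\mathcal D_i\big)(Z)}. \tag{12}$$

We form the two inner products in $\mathcal O$ before evaluating at $Z$. The pole order of $g_0(X)+g_1(X)Y$ is $\max(2\deg g_0,\,2\deg g_1+3)$. So a product of $l$ of our factors has both components of degree at most $3l$. Multiplication in $\mathcal O$ takes $O(1)$ polynomial multiplications. Since $|S_t|\le\nu m$, a balanced product tree computes each inner product in $\tilde O(\nu m)$ operations in $\mathbb F_Q$.

Next reduce modulo $\Theta$, substitute the stored expression of $\eta$ for $Y$, and divide in $\mathbb F_Q[X]/(\Theta)$. This gives $\Pi_t$ within the same bound. Horner's rule combines the $\Pi_t$ with $O(\log Q)$ further multiplications modulo $\Theta$.

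In total we use $\lceil\log Q\rceil\cdot\tilde O(\nu m)$ operations in $\mathbb F_Q$, that is, $\tilde O(m\log^2p)$ bit operations. The result expresses $\alpha^n$ as a polynomial in $\theta$.

Finally, substitute the stored expression of $\theta$ in $\alpha$. This is one composition modulo $h$, and by Proposition 4, applied with a smaller $\varepsilon$, it fits the stated bound. The output has degree less than $m$ and is congruent to $x^n$ modulo $h$ over $\mathbb F_Q$. It is therefore $x^n\bmod h\in\mathbb F_p[x]$. ∎

**Theorem 9.** *Let $f\in\mathbb F_p[x]$ have degree $d\ge2$ and $f(0)\ne0$. A Las Vegas algorithm builds a table of $\tilde O(d\log p)$ bits in expected time $(pd)^{O(\log d)}$. From this table, $x^n\bmod f$ can be computed deterministically for any $n\ge1$ in*
$$O\big(d^{1+\varepsilon}(\log p)^{2+\varepsilon}+(\log n)^{1+\varepsilon}\big)$$
*bit operations.*

*Proof.* Factor $f$, which takes expected polynomial time. Store its distinct monic irreducible factors $h_i$, of degrees $m_i$, and the table of Theorem 8 for each factor with $m_i\ge3$. Let $\sigma$ be the least power of $p$ with $\sigma\ge d$, so that $\sigma<pd$.

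Given $n$, write $n=n_0+\sigma n_1$ with $0\le n_0<\sigma$. A remainder tree [11, Chapter 10] reduces $n_1$ modulo all the numbers $p^{m_i}-1$ in $\tilde O(\log n+d\log p)$ bit operations. Since $h_i\ne x$, this reduction does not change $x^{n_1}\bmod h_i$.

Compute these residues by Theorem 8 when $m_i\ge3$, and by repeated squaring when $m_i\le2$. As $\sum m_i\le d$, the total cost is $O(d^{1+\varepsilon}(\log p)^{2+\varepsilon})$. Fast Chinese remaindering then gives $u=x^{n_1}\bmod\prod h_i$ in $\tilde O(d)$ field operations.

Every irreducible factor of $f$ has multiplicity at most $\sigma$. Hence $f$ divides $(u-x^{n_1})^\sigma=u^\sigma-x^{\sigma n_1}$, and
$$x^n\equiv x^{n_0}u^\sigma\pmod f. \tag{13}$$
Evaluating the right side takes $O(\log(pd))$ multiplications modulo $f$, which is within the bound. ∎

**Corollary 3.** *For every band over $\mathbb F_p$ as in Eq. (1), a Las Vegas algorithm builds a table of $\tilde O(k\log p)$ bits in expected time $(pk)^{O(\log k)}$. Given the table and any $n\ge1$, the determinant $D_n$ can be computed deterministically in*
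$$O\big(k^{1+\varepsilon}(\log p)^{2+\varepsilon}+(\log n)^{1+\varepsilon}\big)$$
*bit operations. If $D_n\ne0$, the same bound holds for any entry of $M_n^{-1}$, and any window of size $w$ needs only $O(w^2)$ further field operations.*

*Proof.* Use Theorem 9 to supply the $O(1)$ residues in Corollary 1. Each field operation costs $\tilde O(\log p)$ bit operations. In (4), reduce the exponent of $c_R$ modulo $p-1$. Algorithm 1 summarizes the procedure. ∎

> **Algorithm 1.** Determinant of $M_n$ and a window of $M_n^{-1}$.
>
> *Input:* the band, its table, the order $n$ and the position of the window.
>
> 1. For each of the $O(1)$ exponents required by Corollary 1:
>    * write the exponent as $n_0+\sigma n_1$;
>    * compute $x^{n_1}$ modulo each $h_i$, using (12) and one composition if $m_i\ge3$, and repeated squaring otherwise;
>    * combine the residues and apply (13).
> 2. Compute $D_n$ from (4). If $D_n=0$, report that $M_n$ is singular and stop.
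> 3. Compute the first row and column of the window from (6), and the rest from (7).
> 4. Return $D_n$ and the window.

**Example 1.** Take $[c_{-1},c_0,c_1]=[1,1,1]$ over $\mathbb F_p$ with $p$ odd. Then $e=3$, $\lambda=1$ and $\mu=-1$. The determinants $D_0,D_1,\dots$ are $1,1,0,-1,-1,0,\dots$, with least period $6$. The period $\operatorname{lcm}(p-1,3)$ of [18] grows without bound with $p$.

**Example 2.** Take the band $[2,1,0,0,1]$ over $\mathbb F_3$. The polynomial $f=x^4+x+2$ is primitive, so $P(f)=80$, $e=40$ and $\lambda=2$. Blocks of order $40$ suffice for the inverse. If $L=R=2$, then $\mu=1$ and the determinants have least period $40$. If $L=3$ and $R=1$, then $\mu=2$ and the least period is $80$. Both cases attain the maximum in Theorem 6, and together they show that the least period of $(D_n)$ is not determined by $f$ alone.

## 4. Conclusion

For non-triangular bands over a finite field, the restricted period $e$ is the least period of invertibility and of the inverses, and the determinants have least period $e\cdot\operatorname{ord}(D_e)$. The block description of the inverse costs $O(e^2)$ field operations, in place of $O(k^5)+3kP(f)^2$.

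For fixed $p$, the determinant and each entry of the inverse cost $O((k+\log n)^{1+\varepsilon})$ bit operations once a table of quasi-linear size has been built for the band. Building this table takes expected quasi-polynomial time, so the gain applies when one band is used with many orders or entries. We leave open whether the table can be built in polynomial time.
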